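# A Short Proof of the Quantitative Guarantees for Markov Based Stochastic Decoding of LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic decoders for low-density parity-check codes imitate the sum-product algorithm using streams of random bits. Noorshams and Iyengar introduced one such decoder and stated bounds on its bias and variance, for trees and for general factor graphs. We derive these bounds from a single mean-square estimate, whose proof consists of a telescoping sum and an induction. The tree theorem and the general variance bound are obtained exactly as stated. The general bias bound turns out to be false as printed for some graphs with four-cycles, because the initial messages share their random bits. We prove it for all graphs when these messages are drawn independently, and for the unmodified decoder on all graphs without four-cycles. In the remaining case we identify the true limit of the decoder.

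## 1 Introduction

Low-density parity-check (LDPC) codes [3] are usually decoded by the sum-product (SP) algorithm [1, 6], which sends probabilities along the edges of a factor graph. In hardware, each probability occupies several wires. Stochastic decoders reduce this cost by sending a stream of bits whose frequency of ones represents the probability.

This approach goes back to Gaudet and Rapley [4]. Winstead et al. [9] showed that an isolated stochastic node reproduces the SP update in its stationary regime. They also argued that counting and regenerating the streams makes the whole decoder approach SP. Their argument gives no rate, and they describe it as not fully rigorous. Noorshams and Iyengar [7] proposed Markov based stochastic decoding (MbSD) and stated quantitative guarantees for it. Their analysis, the only one we know of, solves a two-state Markov chain explicitly and uses a bootstrap to keep its spectral gap away from zero. It then propagates the bias through a matrix recursion, which is nilpotent on trees as in [8], and bounds the variance by a separate covariance calculation.

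How much of this is needed? Our proof rests on the fact that a binary sequence goes up as often as it goes down, to within one step. It follows that the decoder satisfies the SP equations, *with denominators cleared*, up to a root-mean-square error of $2/\sqrt{k}$, where $2k$ is the stream length. This holds however slowly the chains mix, so no bootstrap is required, and one induction controls both bias and variance. The two devices involved are standard elsewhere. Writing a Markov chain average as a martingale plus a boundary term is the Poisson equation method (see, e.g., [5]). Dividing only by the deterministic normalizer is familiar from mean-square bounds for particle filters [2]. The two-state chain and the edge-by-edge propagation of errors already appear in [7].

The proof also repairs a gap. Section 4.1 of [7] treats the entries of a resampled message as independent, whereas they are independent only conditionally on the list from which they are drawn. As a result, the exponentially small bias derived inside that proof is incorrect, although the theorem statements do not assert it. Separately, Theorem 2(a) of [7] needs a correction for graphs with four-cycles.

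Section 2 fixes notation, and Section 3 states the algorithm and the theorems. Section 4 contains the entire proof. Section 5 gives counterexamples that justify the two corrections.

## 2 Background and Problem Setup

### 2.1 Factor Graphs

An LDPC code is described by a finite bipartite graph $\mathcal G$ with variable nodes $i,j,\dots$ and check nodes $a,b,\dots$. We write $\mathcal N(\cdot)$ for neighborhoods, and $d_v,d_c\ge1$ for the largest variable and check degrees. As in [7], the received word is fixed and supplies for each bit $i$ a probability $\alpha_i\in(0,1)$ of being one. Constants may depend on $\mathcal G$ and on these numbers. For a random variable $X$, put $\|X\|:=(\mathbb E X^2)^{1/2}$.

### 2.2 The Sum-Product Algorithm

We treat the marginal at node $i$ as one more message, sent to a dummy symbol $*$. Throughout, $e=(i\to a)$ ranges over all pairs with $a\in\mathcal N(i)\cup\{*\}$. SP starts from $\alpha^0_{i\to a}=\alpha_i$ and iterates

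$$\alpha^t_{b\to i}=\frac12-\frac12\prod_{j\in\mathcal N(b)\setminus\{i\}}\big(1-2\alpha^t_{j\to b}\big),\tag{1}$$

$$\alpha^{t+1}_{i\to a}=\frac{\alpha_i\prod_b\alpha^t_{b\to i}}{\alpha_i\prod_b\alpha^t_{b\to i}+(1-\alpha_i)\prod_b(1-\alpha^t_{b\to i})},\tag{2}$$

where the products in (2) run over $b\in\mathcal N(i)\setminus\{a\}$. The SP marginals are $\mu_i^t:=\alpha^t_{i\to *}$. Expression (1) is the probability that independent bits with means $\alpha^t_{j\to b}$ have an odd sum [3].

Let $s_e^t$ denote the denominator in (2). By induction, all messages stay in $[0,1)$, and so $0<s_e^t\le1$.

### 2.3 Stochastic Operations

Two operations on vectors in $\{0,1\}^{2k}$ take the place of (1) and (2). The *parity* of several vectors is their entrywise sum modulo two. Their *equality output* $Y$ starts from a fair bit $Y(0)$. For $\ell=1,\dots,2k$, the entry $Y(\ell)$ is the common value of the $\ell$-th input entries if they all agree, and is $Y(\ell-1)$ otherwise.

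## 3 Algorithm and Main Results

### 3.1 The MbSD Algorithm

For every $i$ and $t$, let $Z_i^t$ be a vector of $2k$ independent Bernoulli$(\alpha_i)$ channel bits. The decoder of [7] is as follows, with fresh randomness used for every draw.

1. Set $Z^0_{i\to a}=Z_i^0$ on every edge.
2. For $t=0,1,2,\dots$:
   - (a) On every edge, let $Z^t_{b\to i}$ be the parity of the vectors $Z^t_{j\to b}$, $j\in\mathcal N(b)\setminus\{i\}$.
   - (b) For every $e=(i\to a)$, let $W_e^{t+1}$ be the equality output of $Z_i^{t+1}$ and the vectors $Z^t_{b\to i}$, $b\in\mathcal N(i)\setminus\{a\}$. Put
   $$p_e^{t+1}:=\frac1k\sum_{\ell=k+1}^{2k}W_e^{t+1}(\ell).$$
   - (c) If $a\ne *$, form $Z_e^{t+1}$ by sampling $2k$ times, with replacement, from the second half of $W_e^{t+1}$. Equivalently, draw $2k$ independent Bernoulli$(p_e^{t+1})$ bits.

We set $p^0_{i\to a}:=\alpha_i$. The marginal estimates are $\hat\eta_i^t:=p^t_{i\to *}$.

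By *independent initialization* we mean the variant of step 1 in which each edge at $i$ receives its own independent copy of $Z_i^0$.

### 3.2 Main Theoretical Results

On a tree of diameter $L$, it is classical that $\mu_i^t$ equals the true marginal $\mu_i^*$ for all $t\ge L$ [1, 6].

**Theorem 1 (Trees).** *If $\mathcal G$ is a tree, then $c:=\inf_{e,t}s_e^t$ is positive, and for all $i$, $t\ge0$ and $k\ge1$,*

$$\|\hat\eta_i^t-\mu_i^t\|\le\frac{2}{\sqrt k}\Big(\frac{d_vd_c}{c}\Big)^{L+1}.\tag{3}$$

*In particular:*

*(a) For every $\delta>0$ and all sufficiently large $k$, we have $\max_i\sup_{t\ge L}|\mathbb E\hat\eta_i^t-\mu_i^*|\le\delta$.*

*(b) We have $\max_i\sup_{t\ge0}\operatorname{var}(\hat\eta_i^t)=O(1/k)$.*

**Remarks.** Parts (a) and (b) are Theorem 1 of [7]. In (a), any $k\ge4\delta^{-2}(d_vd_c/c)^{2L+2}$ suffices.

For general graphs, [7] assumes that SP converges. It takes as horizon the first time $T(\delta)$ at which all marginals are within $\delta$ of their limits. We allow any finite horizon and do not assume convergence.

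**Theorem 2 (General factor graphs).** *Fix a factor graph $\mathcal G$ and a finite horizon $T$.*

*(a) Suppose that the initialization is independent, or that $\mathcal G$ has no four-cycle. With $c:=\min_{e,\,t\le T}s_e^t$, we have for all $i$, $t\le T$ and $k\ge1$,*

$$\|\hat\eta_i^t-\mu_i^t\|\le\frac{2}{\sqrt k}\Big(\frac{d_vd_c}{c}\Big)^{t}.\tag{4}$$

*In particular, $\max_i\max_{t\le T}|\mathbb E\hat\eta_i^t-\mu_i^t|\le\delta$ for every $\delta>0$ and all sufficiently large $k$.*

*(b) For every $\mathcal G$ and either initialization, there are numbers $\tilde\mu_i^t$, not depending on $k$, such that $\|\hat\eta_i^t-\tilde\mu_i^t\|=O(k^{-1/2})$ for all $i$ and $t\le T$. In particular, $\max_i\max_{t\le T}\operatorname{var}(\hat\eta_i^t)=O(1/k)$.*

**Remarks.** Taking $T=T(\delta)$ gives Theorem 2 of [7], except for the hypothesis in (a). Section 5.1 shows that this hypothesis cannot be dropped. The numbers $\tilde\mu_i^t$ are given explicitly in Section 4.3. By (b), the bias at time $t$ tends to zero if and only if $\tilde\mu_i^t=\mu_i^t$, so the remaining case is also settled.

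## 4 Proof of the Main Results

For any constant $m$, we have $|\mathbb EX-m|\le\|X-m\|$ and $\operatorname{var}(X)\le\|X-m\|^2$. It therefore suffices to prove the norm bounds. Until Section 4.3, we assume the hypothesis of Theorem 2(a), which every tree satisfies.

### 4.1 One Iteration

**Lemma 1.** *Let $Y$ be a Markov chain on $\{0,1\}$, with any initial law, that moves from $0$ to $1$ with probability $f$ and from $1$ to $0$ with probability $g$. Then $\bar Y:=\frac1k\sum_{\ell=k+1}^{2k}Y(\ell)$ satisfies*

$$\|(1-\bar Y)f-\bar Yg\|\le 2/\sqrt k.$$

*Proof.* Run the chain up to time $2k+1$, and set

$$\xi_\ell:=Y(\ell+1)-Y(\ell)-\big[(1-Y(\ell))f-Y(\ell)g\big].$$

This is $Y(\ell+1)$ minus its conditional mean given the past. Hence the $\xi_\ell$ are orthogonal and $|\xi_\ell|\le1$. Summing over $\ell$ gives

$$k\big[(1-\bar Y)f-\bar Yg\big]=Y(2k+1)-Y(k+1)-\sum_{\ell=k+1}^{2k}\xi_\ell.\tag{5}$$

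The right side has norm at most $1+\sqrt k\le2\sqrt k$. ∎

Fix $e=(i\to a)$. The messages that feed into $e$ are indexed by

$$P(e):=\{(j\to b):\ b\in\mathcal N(i)\setminus\{a\},\ j\in\mathcal N(b)\setminus\{i\}\}.$$

Place independent bits with means $x_u$ on the edges $u\in P(e)$, take their parity at each check $b\in\mathcal N(i)\setminus\{a\}$, and draw an independent Bernoulli$(\alpha_i)$ channel bit. Let $f_e(x)$ be the probability that the channel bit and the parities are all one, and $g_e(x)$ the probability that they are all zero. For $y\in[0,1]$, define

$$h_e(x,y):=(1-y)f_e(x)-y\,g_e(x).$$

We need three facts about $h_e$.

First, $f_e(\alpha^t)$ and $g_e(\alpha^t)$ are the two terms in the denominator of (2). Hence

$$h_e(\alpha^t,y)=s_e^t\,(\alpha_e^{t+1}-y).\tag{6}$$

Second, $f_e$ and $g_e$ are affine in each coordinate and map the unit cube into $[0,1]$. Their slopes in each coordinate thus lie in $[-1,1]$, and

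$$|h_e(x,y)-h_e(x',y)|\le\sum_{u\in P(e)}|x_u-x'_u|.\tag{7}$$

Third, conditionally on the vector $p^t$, the bits $Z_u^t(\ell)$ with $u\in P(e)$ and $1\le\ell\le2k$ are independent with means $p_u^t$. For $t\ge1$, this is step 2(c). For $t=0$, it is immediate under independent initialization. It also holds at $t=0$ when there is no four-cycle, since the edges in $P(e)$ then leave distinct variable nodes.

The channel bits $Z_i^{t+1}$ are fresh. Therefore, given $p^t$, the sequence $W_e^{t+1}$ is a chain as in Lemma 1, with $f=f_e(p^t)$ and $g=g_e(p^t)$. Applying the lemma conditionally and averaging the squared bound gives

$$\|h_e(p^t,p_e^{t+1})\|\le2/\sqrt k.\tag{8}$$

Now let $\varepsilon_e^t:=\|p_e^t-\alpha_e^t\|$, so that $\varepsilon_e^0=0$. Take $y=p_e^{t+1}$ in (6), replace $\alpha^t$ by $p^t$ using (7), and apply (8). The triangle inequality yields

$$s_e^t\,\varepsilon_e^{t+1}=\|h_e(\alpha^t,p_e^{t+1})\|\le\frac2{\sqrt k}+\sum_{u\in P(e)}\varepsilon_u^t.\tag{9}$$

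### 4.2 Proof of Theorem 1 and Part (a) of Theorem 2

Suppose that $s_e^t\ge c>0$, and put $K:=d_vd_c/c\ge1$. Since $1+|P(e)|\le d_vd_c$, inequality (9) shows that for every $r\ge0$,

$$\varepsilon_u^t\le\frac{2K^r}{\sqrt k}\ \text{ for all }u\in P(e)\quad\Longrightarrow\quad\varepsilon_e^{t+1}\le\frac{2K^{r+1}}{\sqrt k}.\tag{10}$$

With $c$ as in Theorem 2(a), induction on $t$ gives $\varepsilon_e^t\le2K^t/\sqrt k$ for $t\le T$. Taking $e=(i\to *)$ proves (4).

On a tree, let $r(e)$ be the largest number of terms in a sequence $e=e_1,e_2,\dots$ with $e_{m+1}\in P(e_m)$. Such a sequence traces a non-backtracking walk, which in a tree is a path. Thus $1\le r(e)\le L+1$, and $r(u)\le r(e)-1$ for $u\in P(e)$.

Both $s_e^t$ and $\alpha_e^{t+1}$ are fixed functions of $(\alpha_u^t)_{u\in P(e)}$. By induction on $r(e)$, they take finitely many values as $t$ varies, so $c=\inf_{e,t}s_e^t>0$. Induction on $t$ using (10) now gives $\varepsilon_e^t\le2K^{r(e)}/\sqrt k$ for all $e$ and $t$. This proves (3). ∎

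### 4.3 Proof of Part (b) of Theorem 2

The hypothesis of part (a) was used only for (8) at $t=0$. Without it, the inputs to $W_e^1$ may be dependent at a given position $\ell$, but they are still i.i.d. across positions. Hence $W_e^1$ is a chain as in Lemma 1. Its parameters $\tilde f_e$ and $\tilde g_e$ are the probabilities that the inputs at one position are all one and all zero, respectively. They do not depend on $k$, and $\tilde g_e>0$ because all the channel bits can be zero. Lemma 1 gives

$$\|p_e^1-\tilde\alpha_e^1\|=O(k^{-1/2}),\qquad\text{where }\ \tilde\alpha_e^1:=\frac{\tilde f_e}{\tilde f_e+\tilde g_e}\in[0,1).$$

Define $\tilde\alpha^t$ for $t\ge2$ by running (1) and (2) from $\tilde\alpha^1$. The denominators are again positive. For $t\ge1$, the derivation of (9) applies verbatim with $\tilde\alpha$ in place of $\alpha$. By induction, $\|p_e^t-\tilde\alpha_e^t\|=O(k^{-1/2})$ for $1\le t\le T$. Setting $\tilde\mu_i^0:=\alpha_i$ and $\tilde\mu_i^t:=\tilde\alpha^t_{i\to *}$ completes the proof. ∎

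## 5 Counterexamples

The following examples explain our two departures from [7]. They play no part in the proofs above.

### 5.1 Shared Initial Bits on a Four-Cycle

Take two checks with $\mathcal N(a)=\{1,2,3\}$ and $\mathcal N(b)=\{1,2,4\}$, and let every $\alpha_i=1/3$. Then $\alpha^0_{a\to1}=\alpha^0_{b\to1}=4/9$ and $\mu_1^1=8/33$.

This instance meets the convergence assumption of [7]. Indeed, the updates (1) and (2) preserve $[0,1/2]$ and are nondecreasing in each argument there. Since $\alpha_e^1\le1/3=\alpha_e^0$ for every $e$, all messages are nonincreasing in $t$, and so they converge. Moreover, $\mu_1^0-\lim_t\mu_1^t\ge1/3-8/33=1/11$, so $T(\delta)\ge1$ whenever $\delta<1/11$.

Under step 1 as printed, node 1 receives the parities $Z_2^0\oplus Z_3^0$ and $Z_2^0\oplus Z_4^0$. At each position, both are one with probability $6/27$ and both are zero with probability $9/27$. Including the channel bit gives $\tilde f_{1\to *}=2/27$ and $\tilde g_{1\to *}=6/27$. By Section 4.3,

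$$\lim_{k\to\infty}\mathbb E\hat\eta_1^1=\frac14=\mu_1^1+\frac1{132}.$$

Thus Theorem 2(a) of [7], read literally, fails on this instance for every $\delta<1/132$.

### 5.2 The Bias Is Not Exponentially Small

The proof in [7] concludes, in its equation (17), that $k=O(\log(1/\delta))$ suffices for bias $\delta$. Consider the tree with one check $a$ joining two variables, with $\alpha_1=2/3$ and $\alpha_2=1/2$. Here $\mu_1^*=2/3$.

For $t\ge1$ we have $W^t_{2\to a}=Z_2^t$, so $p:=p^t_{2\to a}$ has mean $1/2$ and variance $1/(4k)$. Given $p$, the chain $W^{t+1}_{1\to *}$ has $f=2p/3$ and $g=(1-p)/3$, with stationary mean $\phi(p)=2p/(1+p)$. Each step multiplies the difference between its conditional mean and $\phi(p)$ by $1-f-g\in[1/3,2/3]$. Since $\phi''\le-1/2$ on $[0,1]$, Taylor's theorem at $1/2$ gives

$$\mathbb E\hat\eta_1^{t+1}\le\mathbb E\phi(p)+(2/3)^k\le\mu_1^*-\frac1{16k}+(2/3)^k.$$

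The bias is therefore at least of order $1/k$, and logarithmic $k$ does not suffice. Appendix A proves the matching upper bound.

## 6 Conclusion

The guarantees for MbSD follow from the recursion (9). Its noise term comes from a telescoping sum and does not depend on how fast any chain mixes. The only quantities we divide by are the deterministic SP denominators. The recursion unrolls for at most $T$ levels on a general graph and at most $L+1$ levels on a tree, which is why the tree bounds are uniform in time.

## Appendix A: The Sharp Order of the Bias

This refinement is not needed for Theorems 1 and 2. In the setting of Theorem 1 or Theorem 2(a), we show that $B_e^t:=|\mathbb Ep_e^t-\alpha_e^t|=O(1/k)$, uniformly over the same range of $t$. Hence $k$ of order $1/\delta$ suffices for bias $\delta$, for a fixed tree or a fixed horizon.

Taking expectations in (5) gives $|\mathbb E\,h_e(p^t,p_e^{t+1})|\le1/k$. Expand the polynomial $h_e$ to first order at $(\alpha^t,\alpha_e^{t+1})$. By (6) and (7), it vanishes there, its $y$-derivative is $-s_e^t$, and its other first derivatives lie in $[-1,1]$. Its second derivatives are bounded on the unit cube, so the expected remainder is $O(1/k)$ by the mean-square bounds of Section 4.2. Consequently,

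$$s_e^tB_e^{t+1}\le\frac Ck+\sum_{u\in P(e)}B_u^t,\qquad B_e^0=0,$$

with $C$ independent of $e$, $t$ and $k$. This is (9) with $C/k$ in place of $2/\sqrt k$, and the inductions of Section 4.2 prove the claim. ∎
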